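# The Arithmetic of Commodity Risk: A Sharp Floor for the Return–Skewness Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk Intensity Indices are built from regressions of weekly returns on realised moments of the same daily returns. We ask how small such an index can be. Suppose that each daily return is integrable and has mean zero given the other days of the week. Independent mean-zero returns with arbitrary distributions satisfy this condition. For a week of $n\le7$ days, we prove that the covariance between the weekly return and realised skewness is at least mean realised volatility divided by $\sqrt n$. The constant is attained, and the inequality fails for every $n\ge8$, even for i.i.d. returns. When $n\le 7$ and the regression error and the other risk layers are uncorrelated with own skewness, population micro risk intensity is therefore at least mean realised volatility divided by $n$. This constant is also sharp. For general martingale returns with finite fourth moments, we determine a second threshold: the return is guaranteed to covary nonnegatively with the unnormalised third moment exactly when $n\le6$.

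## 1 Introduction

Realised volatility, skewness and kurtosis are widely used to describe the risk conditions facing an asset. Aslanidis, Bariviera, Kapetanios, Sarafidis and Ventouri (2026), hereafter ABKSV, compute these moments from the daily returns within each week and use them to explain that week's commodity return. Their micro Risk Intensity Index (RII) is the average magnitude of the contribution of a commodity's own characteristics. Their most significant micro sensitivity is the one to skewness: it is 0.021, with a standard error of 0.001, and varies little across sectors.

The dependent variable and the realised moments are functions of the same five numbers. Zero is therefore not necessarily the right benchmark for the index. To interpret it, one needs to know how much intensity would be recorded in a market whose risk conditions never change.

Existing work does not supply this benchmark. Amaya et al. (2015) and Bollerslev, Li and Zhao (2020) use realised asymmetry to predict subsequent returns, treating the return over the measurement week as a control. Neuberger (2012) studies the time aggregation of third moments, and Koike and Liu (2016) develop high-frequency limit theory for realised skewness. With five observations, an exact calculation is available if signs are symmetric, by the conditioning argument of Efron (1969). Symmetry is an unattractive assumption when the object of study is skewness. Pinelis (2009) dispenses with it for self-normalised sums by changing the normalisation, whereas here the normalisation is fixed by the definition of the regressor. To our knowledge, no finite-sample lower bound for this covariance has been available without symmetry.

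Our contribution is threefold. First, we obtain the sharp lower bound when each daily return has mean zero given the other days, and show that seven days is the longest window for which it holds. Second, we convert this bound into a sharp floor for the population RII, under stated orthogonality conditions. Third, we examine two changes to the setting. For general martingales we find the exact threshold for the unnormalised third moment. Under the original assumption, we construct a modified skewness whose covariance with the return is zero.

The proofs follow the established method of deducing a moment inequality from a deterministic inequality that contains mean-zero terms (Burkholder, 1984; Beiglböck and Nutz, 2014). The new step is a choice of these terms that reduces the problem to a weighted sum of squared differences between squared daily returns.

## 2 Model and Measurement of Mechanical Risk

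### 2.1 Specification and Risk Measures

Fix a commodity and a week, and let $z=(z_1,\dots,z_n)$, $n\ge2$, collect the daily returns. As in ABKSV,

$$
r=\sum_d z_d,\qquad \mathrm{VLTY}=\Big(\sum_d z_d^2\Big)^{1/2},\qquad 
\mathrm{SKEW}=\frac{\sqrt n\sum_d z_d^3}{\mathrm{VLTY}^3},
$$

with $\mathrm{SKEW}=0$ if $z=0$. Note that $|\mathrm{SKEW}|\le\sqrt n$. Allowing for an intercept, their return equation is

$$
r=\mu+\rho\, r_{-}+\boldsymbol\alpha'\mathbf x+\boldsymbol\beta'\mathbf y+\boldsymbol\gamma'\mathbf g+\varepsilon. \tag{1}
$$

Here $\mathbf x$ contains VLTY, SKEW, realised kurtosis and open interest. The variables $r_-$ and $\mathbf y$ are averages over the other commodities in the sector, and $\mathbf g$ represents macro risk. All terms are taken to be integrable.

We study the population index

$$
\mathrm{RII}^{\rm micro}=E\,|\boldsymbol\alpha'(\mathbf x-E\mathbf x)|.
$$

This corresponds to multiplying standardised characteristics by sensitivities expressed per standard deviation, so that the index is in units of return. ABKSV report sensitivities in original units, and our bounds concern the unit-invariant version above. The market and macro indices are defined in the same way, and $\mathrm{RII}^{\rm total}$ is the sum of the three.

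**Assumption 1 (Fair daily returns).** For every $d$, $E|z_d|<\infty$ and $E(z_d\mid z_j,\ j\ne d)=0$.

The assumption covers independent mean-zero returns with arbitrary, possibly different, distributions. It covers mixtures of such laws, and hence volatility and skewness driven by a latent state without leverage. It also covers standard GARCH with symmetric innovations. It excludes drift and, in general, within-week leverage effects.

### 2.2 Motivation

Suppose first that the signs of the $z_d$ are independent fair coins given their magnitudes. All cross terms then have mean zero, and the Cauchy–Schwarz inequality gives

$$
\operatorname{Cov}(r,\mathrm{SKEW})=\sqrt n\,E\,\frac{\sum_d z_d^4}{\mathrm{VLTY}^3}\ \ge\ \frac{E\,\mathrm{VLTY}}{\sqrt n}. \tag{2}
$$

The effect is large. For i.i.d. mean-zero Gaussian returns, $z/\mathrm{VLTY}$ is uniform on the sphere and independent of VLTY. The covariance is then $3\sqrt n\,E\,\mathrm{VLTY}/(n+2)$, and the variance of SKEW is $15n/\{(n+2)(n+4)\}$. With $n=5$, the regression of $r$ on SKEW has slope $0.805\,E\,\mathrm{VLTY}$ and $R^2\approx0.70$. A Gaussian random walk with mean weekly realised volatility of 2.6% thus produces a slope of 0.021.

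Without symmetry, the cross terms need not vanish, and they can dominate. For an i.i.d. mean-zero two-point law with moments $\mu_j$, a Taylor expansion gives

$$
\operatorname{Cov}(r,\mathrm{SKEW})\to(\mu_2\mu_4-\tfrac32\mu_3^2)\,\mu_2^{-5/2}\qquad(n\to\infty).
$$

The limit is negative if one of the two values has probability $1/10$. Any general floor must therefore depend on the window being short.

## 3 Results

### 3.1 The Return–Skewness Covariance

**Theorem 1 (Sharp floor and exact threshold).**

*(i) If $n\le7$ and Assumption 1 holds, then*

$$
\operatorname{Cov}(r,\mathrm{SKEW})\ \ge\ \frac{E\,\mathrm{VLTY}}{\sqrt n}. \tag{3}
$$

*Equality holds if and only if $|z_1|=\dots=|z_n|$ almost surely.*

*(ii) For every $n\ge8$, there are i.i.d. mean-zero returns taking two values for which (3) fails.*

*Proof.* See the Appendix.

For a week of five or seven days, no asymmetry or heteroskedasticity permitted by Assumption 1 can lower the covariance, relative to mean volatility, below its value for a coin-tossing walk. From eight days onward, a slightly asymmetric coin does lower it.

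The first statement follows from an inequality that holds for every realisation of the week.

**Proposition 1 (Pathwise inequality).** *For $n\le7$ there are measurable functions $h_d:\mathbb R^n\to[-2/5,2/5]$, with $h_d$ not depending on $z_d$, such that*

$$
\frac{r\cdot\mathrm{SKEW}}{\sqrt n}\ \ge\ \frac{\mathrm{VLTY}}{n}+\sum_d z_dh_d(z)\qquad\text{for all }z\in\mathbb R^n .
$$

*Equality holds exactly when all $|z_d|$ coincide.*

*Proof.* See the Appendix.

**Remark 1.** The floor degrades gradually when Assumption 1 is relaxed. For $n\le 7$ and any integrable returns, Proposition 1 gives

$$
\frac{E(r\cdot\mathrm{SKEW})}{\sqrt n}\ge\frac{E\,\mathrm{VLTY}}n-\frac25\sum_dE\big|E(z_d\mid z_j,\ j\neq d)\big|.
$$

### 3.2 Risk Intensity Indices

**Theorem 2 (Floor for risk intensity).** *Let $n\le7$, and suppose that Assumption 1 and Eq. (1) hold.*

*(i) If $\varepsilon$ is uncorrelated with SKEW, then*

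$$
|\rho|\,E|r_--Er_-|+\mathrm{RII}^{\rm total}\ge E\,\mathrm{VLTY}/n .
$$

*(ii) If, in addition, $r_-$, $\mathbf y$ and $\mathbf g$ are uncorrelated with SKEW, then*

$$
\mathrm{RII}^{\rm micro}\ge E\,\mathrm{VLTY}/n ,
$$

*and $1/n$ cannot be replaced by a larger constant.*

*(iii) Suppose instead that $r_-,\mathbf y,\mathbf g$ are measurable with respect to a $\sigma$-field $\mathcal G$, that $E(r\mid\mathcal G)=0$, and that $\varepsilon$ is orthogonal to $\mathrm{SKEW}-E(\mathrm{SKEW}\mid\mathcal G)$. Then $\mathrm{RII}^{\rm micro}\ge E\,\mathrm{VLTY}/(2n)$.*

*Proof.* See the Appendix.

Consider a driftless random walk that is independent of the other commodities and of the macroeconomy. By the second statement, its micro intensity over a five-day week is at least one fifth of its mean realised volatility, whatever its daily distribution. The third statement allows common movements in volatility and skewness. Its instrument is skewness purged of the common component, in the spirit of the defactoring used by ABKSV.

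### 3.3 Martingale Returns and an Alternative Characteristic

Assumption 1 cannot in general be weakened to the martingale property in Theorem 1. Let $n=2$, let $z_1$ be a fair sign, and let $z_2/z_1$ independently equal $2$ or $-1$ with probabilities $1/3$ and $2/3$. The two sides of (3) are then approximately $1.138$ and $1.194$. For the numerator of realised skewness, however, the martingale problem has an exact answer.

**Theorem 3 (Martingale threshold).** *Let $z_1,\dots,z_n$ be martingale differences with finite fourth moments, not all almost surely zero. If $n\le6$, then $\operatorname{Cov}(r,\sum_dz_d^3)>0$. For every $n\ge7$, this covariance is negative for some finitely supported martingale difference sequence.*

*Proof.* See the Appendix.

Under Assumption 1, the mechanical covariance can be removed by changing the characteristic. Let $e_d$ be the $d$th unit vector, so that $z-re_d$ is the week in which day $d$ is adjusted to make the total return zero. Define

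$$
\mathrm{SKEW}^\circ(z)=\sum_d\frac{z_d}{r}\,\mathrm{SKEW}(z-re_d)\quad\text{if }r\ne0,
$$

and $\mathrm{SKEW}^\circ(z)=\mathrm{SKEW}(z)$ if $r=0$. The product $r\cdot\mathrm{SKEW}^\circ$ is an unbiased estimator of zero of the form studied by Hoeffding (1977).

**Proposition 2 (An orthogonal characteristic).** *For every $n$, $\mathrm{SKEW}^\circ$ is bounded and scale invariant. Under Assumption 1, $\operatorname{Cov}(r,\mathrm{SKEW}^\circ)=0$.*

*Proof.* See the Appendix.

## 4 Concluding Remarks

When daily returns are fair and the window has at most seven days, a positive return–skewness covariance follows from the definitions. Under the conditions of Theorem 2, so does a positive micro risk intensity. Neither is then evidence that commodity-specific risk conditions vary.

These are population results. They do not sign the partial coefficient on skewness in every multiple regression, and they do not determine how much of the intensity estimated by ABKSV is mechanical. The best constant for normalised skewness over all martingales is not settled here.

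## Appendix: Proofs of Theoretical Results

### A.1 A pairwise representation

Write $Q=\sum_dz_d^2$ and $U=r\cdot\mathrm{SKEW}/\sqrt n$. Let $s_i$ be the sign of $z_i$, with $s_i=1$ if $z_i=0$. Define

$$
H_i=\sum_{j\ne i}\frac{z_j^3}{(Q-z_i^2+z_j^2)^{3/2}},\qquad 
\Psi=n\Big(U-\sum_iz_iH_i\Big)-\sqrt Q,
$$

where terms with $z_j=0$ are zero. The function $H_i$ does not depend on $z_i$. Its $j$th term has magnitude $\{\theta_j/(1+\theta_j)\}^{3/2}$, where the numbers $\theta_j=z_j^2/(Q-z_i^2)$ sum to one. Since $\sqrt\theta\,(1+\theta)^{-3/2}$ is largest at $\theta=1/2$, we have $|H_i|<0.385$.

By homogeneity we may take $Q=1$. The *shares* $A_i=z_i^2$ then sum to one. For two shares $A\ge B$, put

$$
\delta=A-B,\qquad t=A+B,\qquad g=\sqrt{AB},
$$

and define, by continuity at $\delta=0$,

$$
\psi=\frac{1-(1+\delta)^{-3/2}}{\delta},\qquad 
\ell_k=\frac{(1+\delta)^{-k/2}+(1-\delta)^{-k/2}-2}{2\delta^2}\quad(k=1,3).
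$$

The pair $\{i,j\}$ contributes

$$
z_iz_j\big[A\{1-(1+\delta)^{-3/2}\}+B\{1-(1-\delta)^{-3/2}\}\big]=s_is_j\,\delta^2W
$$

to $U-\sum_iz_iH_i$, where

$$
W=g(\psi-2B\ell_3)=g\{(1-t)\ell_3-\ell_1\},
$$

and $W=0$ if $B=0$. The remaining terms sum to $\sum_iA_i^2$, and $n\sum_iA_i^2-1=\sum_{i<j}\delta_{ij}^2$. Hence

$$
\Psi=\sum_{i<j}\delta_{ij}^2\,(1+n\,s_is_jW_{ij}). \tag{A.1}
$$

### A.2 Auxiliary lemmas

**Lemma A.1.** *Let $A\ge B\ge0$ and $A+B\le1$.*

*(a) $7W\le M(A,B):=\frac{21}4\,g(2-3g-t)\le\frac{21}{20}$.*

*(b) If $t\le4/5$, then $W\ge0$.*

*(c) If $2/5\le A<1$ and $\theta=B/(1-A)$, then $7|W|\le\kappa+\lambda\theta$. Here $(\kappa,\lambda)=(0.8,\,1)$ for $A\le1/2$, and $(\kappa,\lambda)=(0.68,\,1.8)$ for $A>1/2$.*

*Proof.* We may assume $B>0$. Write $(1-\delta)^{-1/2}=\sum_jd_j\delta^j$, so that $(1-\delta)^{-3/2}=\sum_j(2j+1)d_j\delta^j$. The $d_j$ decrease and the $(2j+1)d_j$ increase, with $d_2=3/8$ and $d_4=35/128$. Comparing coefficients gives

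$$
\ell_3\ge5\ell_1,\qquad \ell_1\le\frac{3}{8(1-\delta^2)},\qquad \ell_3\ge\frac{15}8+\frac{9\delta^2}{4(1-\delta^2)}. \tag{A.2}
$$

The first inequality proves (b).

For (a), we first show that

$$
\frac32-\psi\ge\frac{15\delta}{8(1+1.2\delta)}. \tag{A.3}
$$

With $y=\sqrt{1+\delta}\in[1,\sqrt2]$,

$$
\delta(\tfrac32-\psi)=(y-1)^2(3y^3+6y^2+4y+2)/(2y^3).
$$

Thus (A.3) follows from

$$
4(3y^3+6y^2+4y+2)(6y^2-1)-75y^3(y+1)^2=(y-1)(8+24y-9y^3-3y^4)\ge0,
$$

where we used $24y-9y^3\ge6$ and $8-3y^4\ge-4$.

Next let $\omega=(1+1.2\delta)/(1-0.8\delta)$. Then

$$
2g\le \frac A\omega+\omega B=\frac\delta\omega+\Big(\omega+\frac1\omega\Big)B,\qquad \omega+\frac1\omega\le2+\frac{4\delta^2}{1-\delta^2}.
$$

Together with (A.2) and (A.3), these give

$$
\frac94g+\frac34t\le\frac{15\delta}{8(1+1.2\delta)}+\Big(\frac{15}4+\frac{9\delta^2}{2(1-\delta^2)}\Big)B\le\frac32-\psi+2B\ell_3 .
$$

This is $7W\le M$. Since $t\ge2g$, we also have $M\le\frac{21}4g(2-5g)\le\frac{21}{20}$.

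For the upper bound in (c), use $\theta\ge4g^2$. If $A>1/2$, then

$$
M-1.8\theta\le7.875g-22.95g^2<0.68 .
$$

Let $2/5\le A\le1/2$. If $B\ge2/5$, then $M\le0$. Otherwise $(A-0.4)(0.4-B)\ge0$ gives $t\ge0.4+2.5g^2$. Bounding $g^3$ below by its tangent at $0.16$, we obtain

$$
M-\theta\le8.4g-19.75g^2-13.125g^3\le7.392g-19.75g^2+0.10752<0.8 .
$$

For the lower bound in (c), part (b) lets us assume $t>4/5$. If $A\le1/2$, then $\delta<0.2$ and $\theta>0.6$, so

$$
-7W\le7g\ell_1<1.37<0.8+\theta .
$$

If $A>1/2$, put $\tau=2B/(1-\delta)=2\theta/(1+\theta)\le\sqrt\theta\le1$. At fixed $\delta$, the quantity $\psi-2B\ell_3$ is affine in $\tau$. It is positive at $\tau=0$ and equals $-\ell_1$ at $\tau=1$, so it is at least $-\tau\ell_1$. Also $g\le\frac12\sqrt{\tau(1-\delta^2)}$, because $A\le(1+\delta)/2$. With $v=(\sqrt{1+\delta}+\sqrt{1-\delta})/2\ge2^{-1/2}$,

$$
\sqrt{1-\delta^2}\,\ell_1=\frac{2v+1}{4v^2(v+1)}\le2^{-1/2},
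$$

since the fraction decreases in $v$. Therefore

$$
-7W\le7\cdot2^{-3/2}\theta^{3/4}\le7\cdot2^{-3/2}\,\frac{1+3\theta}4\le0.68+1.8\theta .\qquad\square
$$

**Lemma A.2.** *For all $A,B\ge0$, in either order,*

$$
M(A,B)\le0.8164+0.2A+1.2B, \tag{A.4}
$$

$$
M(A,B)\le0.6385+0.7A+1.75B. \tag{A.5}
$$

*Proof.* For $p,q>0$, the arithmetic–geometric mean inequality gives

$$
M-pA-qB\le F(g):=10.5g-15.75g^2-2g\sqrt{(p+5.25g)(q+5.25g)} .
$$

The function $f(g)=g\sqrt{(a+g)(b+g)}$ is convex for $a,b>0$, since logarithmic differentiation yields

$$
\frac{f''}{f}\ge\frac1{g(a+g)}-\frac1{2(a+g)^2}+\frac1{g(b+g)}-\frac1{2(b+g)^2}>0 .
$$

Thus $F''\le-31.5$, and $\sup F\le F(g_0)+F'(g_0)^2/63$ for any $g_0>0$. The following values complete the proof.

| $(p,q)$ | $g_0$ | $F(g_0)$ | $F'(g_0)$ |
|---|---|---|---|
| $(0.2,\ 1.2)$ | $0.175$ | $0.81629\ldots$ | $-0.023\ldots$ |
| $(0.7,\ 1.75)$ | $0.155$ | $0.63840\ldots$ | $-0.006\ldots$ |

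$\square$

**Lemma A.3.** *Let $n\le7$, and suppose that the largest share $A_1$ exceeds $2/5$. Write the other shares as $\bar B+b_k$ with $\sum_kb_k=0$, and put $D=A_1-\bar B$. The pairs containing index 1 contribute at least $0.02\sum_k\delta_{1k}^2$ to (A.1). If $n=7$, they contribute at least $0.02\sum_k\delta_{1k}^2+\frac12\sum_kb_k^2$.*

*Proof.* The case $A_1=1$ is immediate. Otherwise apply Lemma A.1(c) with $\theta_k=1/(n-1)+b_k/(1-A_1)$. Since $\delta_{1k}=D-b_k\ge0$,

$$
\sum_k\delta_{1k}^2b_k=\sum_kb_k^2(b_k-2D)\le-D\sum_kb_k^2 .
$$

The contribution is therefore at least

$$
\Big\{1-\frac n7\Big(\kappa+\frac\lambda{n-1}\Big)\Big\}\sum_k\delta_{1k}^2+\frac{n\lambda D}{7(1-A_1)}\sum_kb_k^2 .
$$

The expression in braces is at least $0.02$ for both choices of $(\kappa,\lambda)$ and for $2\le n\le7$. If $n=7$, then $D>0.3$ and $1-A_1<0.6$, so the last coefficient exceeds $1/2$. $\square$

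### A.3 Proof of Proposition 1

**Windows of at most six days.** Take $h_i=H_i$. By Lemma A.1(a) and (b), a pair with $t\le4/5$ has $0\le W\le3/20$ and contributes at least $\delta^2/10$ to (A.1). If no share exceeds $2/5$, this applies to every pair. Otherwise it applies to every pair not covered by Lemma A.3. In both cases $\Psi\ge0.02\sum_{i<j}\delta_{ij}^2$. Together with (A.1), this proves the inequality and its equality case.

**Seven days.** Now $\Psi$ can be slightly negative, and a second correction is needed. Put $c=0.0425$ and $R_{jk}=Q-z_j^2-z_k^2$. With $0/0=0$, define

$$
J_k=c\sum_{j\ne k}s_j\Big(\frac{z_j^2-R_{jk}/5}{z_j^2+R_{jk}}\Big)^2\,
\mathbf 1\{z_j^2\le R_{jk}\}\,\mathbf 1\{s_l=-s_j\text{ for all }l\ne j,k\}.
$$

The function $J_k$ does not depend on $z_k$. At most one summand is nonzero, and its ratio lies in $[-1/5,2/5]$, so $|J_k|\le0.16c$. Take $h_k=H_k+J_k/7$, which satisfies $|h_k|\le2/5$.

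Let $G=-\sum_kz_kJ_k$. Both $\Psi$ and $G$ vanish when all shares are equal. It remains to show that $\Psi+G>0$ otherwise.

Divide the days into two classes by sign, and let $\varphi(x)=\sqrt x/(1-x)^2$, an increasing function. The definition of $G$ gives three possibilities.

- If one class is a singleton $\{j\}$, then
$$
G=c\sum_{k\ne j}\varphi(A_k)(A_j-R_{jk}/5)^2\,\mathbf 1\{A_j\le R_{jk}\}\ge0. \tag{A.6}
$$
- If one class is a pair $\{j,k\}$, then
$$
G\ge-c\{\varphi(A_k)(A_j-R_{jk}/5)^2+\varphi(A_j)(A_k-R_{jk}/5)^2\}, \tag{A.7}
$$
and also $G\ge-0.16c\sqrt2>-0.01$.
- In all other cases $G=0$.

*Case I: some share exceeds $2/5$.* Use the notation of Lemma A.3. Pairs not containing index 1 have $0\le7W\le1.05$, and their values of $\delta^2$ sum to $6\sum_kb_k^2$. Since $\sum_k\delta_{1k}^2\ge6D^2$ and $D>0.3$,

$$
\Psi\ge0.12D^2+(0.5-0.3)\sum_kb_k^2>0.0108 .
$$

Thus $\Psi+G>0$.

*Case II: all shares are at most $2/5$.* Every $W_{ij}$ is now nonnegative. If all signs agree, then $\Psi\ge\sum\delta_{ij}^2$ and $G=0$.

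Otherwise, let the class with the larger mean share have $K$ members, with shares $A_i=\bar A+a_i$. Let the other class have $L=7-K$ members, with shares $B_j=\bar B+b_j$. The deviations sum to zero in each class, $K\bar A+L\bar B=1$, and $D=\bar A-\bar B\ge0$. Put $X=\sum_{i,j}(A_i-B_j)^2$, which is positive unless all shares are equal.

Pairs within a class contribute at least $K\sum a_i^2+L\sum b_j^2$ to (A.1). To the remaining pairs apply a bound $7W\le w+pA_i+qB_j$ from Lemmas A.1(a) and A.2. Expanding $(D+a_i-b_j)^2$ gives

$$
\Psi\ge mX+\sum_ia_i^2\{K-Lp(2D+a_i)\}+\sum_jb_j^2\{L-Kq(b_j-2D)\}, \tag{A.8}
$$

where $m=1-w-p\bar A-q\bar B$. We shall use $2D+a_i\le0.8$ and $b_j\le0.4$. We also use the fact that the cubed deviations sum to zero in a class with at most two members.

*Subcase $K\ge3$.* Use (A.5). Since $2\bar A+5\bar B\le1$, we have $m\ge0.0115$. The first sum in (A.8) is nonnegative because $0.8Lp\le2.24$. The second is nonnegative for $K=3,4$ because $0.4Kq<L$, and for $K=5,6$ because its cubic part vanishes.

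If $K\ne5$, then $G\ge0$ and we are done. If $K=5$, then $B_j\le2/7$, and (A.7) gives

$$
-G\le c\,\varphi(2/7)\sum_j(B_j-\bar A)^2\le\frac{0.045X}5<mX .
$$

*Subcase $K=2$.* Since $D\ge0$, the larger of $A_1,A_2$ is at least as far from $\bar B$ as the smaller. By (A.7) and the rearrangement inequality,

$$
-G\le\frac c2\{\varphi(A_1)+\varphi(A_2)\}\sum_i(A_i-\bar B)^2\le\frac c{10}\{\varphi(A_1)+\varphi(A_2)\}X .
$$

Here $\varphi(0.4)<1.757$ and $\varphi(0.26)<0.932$.

If $\bar A\le0.26$, use (A.5), so that $m=0.0115$. The first sum in (A.8) equals $(2-7D)\sum a_i^2\ge0$, and the second is nonnegative. The smaller of $A_1,A_2$ is at most $0.26$, so $-G\le0.01143X<mX$.

If $\bar A>0.26$, use (A.4), so that $m=0.28\bar A-0.0564\ge0.0164$. Both sums are again nonnegative, and $-G\le0.015X<mX$.

*Subcase $K=1$.* Here $\bar B\ge0.1$, $D\le0.3$ and $b_j\le0.3$. Use (A.4), so that $m=-0.0164$. Since $X=6D^2+\sum b_j^2$, (A.8) gives

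$$
\Psi\ge-0.0984D^2+5.5\sum_jb_j^2 .
$$

In (A.6), the $j$th term is $c\,\varphi(B_j)(D+b_j/5)^2$ unless its indicator vanishes. It vanishes only if $b_j>5\bar B-\bar A\ge0.1$. In that event the omitted amount is at most $c\,\varphi(0.4)(0.36)^2<0.01<b_j^2$. Monotonicity of $\varphi$ gives $\sum_j\varphi(B_j)b_j\ge0$. Hence

$$
G\ge cD^2\sum_j\varphi(B_j)-\sum_jb_j^2 .
$$

The function $\varphi(x)-\sqrt x$ is convex, and $\sqrt y\ge(3y-y^2)/2$ for $y\ge0$. Applying the latter with $y=B_j/\bar B$, we obtain

$$
\sum_j\varphi(B_j)\ge6\varphi(\bar B)-\frac{\sum_jb_j^2}{2\bar B^{3/2}}\ge2.34-16\sum_jb_j^2 .
$$

Thus $G\ge0.0994D^2-1.1\sum b_j^2$, and

$$
\Psi+G\ge0.001D^2+4\sum_jb_j^2>0 .\qquad\square
$$

### A.4 Proofs of the remaining results

**Proof of Theorem 1.** Under Assumption 1, $Er=0$ and $E(z_dh_d)=0$. Taking expectations in Proposition 1 proves (i), including the equality case.

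For (ii), let the $z_d$ be i.i.d. with values $1+\eta$ and $-1$, where $\eta>0$ and the probabilities are chosen to give mean zero. Then

$$
E\Psi=\sqrt n\operatorname{Cov}(r,\mathrm{SKEW})-E\,\mathrm{VLTY}.
$$

In (A.1), $\delta_{ij}\ne0$ only for pairs with opposite signs. As $\eta\downarrow0$, all shares tend to $1/n$, and

$$
nW_{ij}\to\frac32-\frac{15}{4n}
$$

uniformly over the finitely many outcomes. The limit exceeds one exactly when $n\ge8$. For small $\eta$, therefore, $\Psi\le0$, with strict inequality whenever both values occur. Hence $E\Psi<0$. $\square$

**Proof of Theorem 2.** For any integrable $Y$,

$$
|\operatorname{Cov}(Y,\mathrm{SKEW})|\le\sqrt n\,E|Y-EY| .
$$

Taking covariances with SKEW in (1) and applying Theorem 1 proves the inequalities in (i) and (ii).

For (iii), let $Z=\mathrm{SKEW}-E(\mathrm{SKEW}\mid\mathcal G)$. Then $|Z|\le2\sqrt n$ and

$$
E\{\boldsymbol\alpha'(\mathbf x-E\mathbf x)Z\}=E(rZ)=\operatorname{Cov}(r,\mathrm{SKEW}),
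$$

so Theorem 1 applies again.

For sharpness in (ii), let $z$ be independent of open interest and of $r_-,\mathbf y,\mathbf g$. Let its signs be independent fair coins, independent of the magnitudes. With probability $p$, set every magnitude equal to $1/(p\sqrt n)$. Otherwise set the magnitudes equal to $(p,0,\dots,0)$.

Volatility and kurtosis are even in $z$, while $r$ and SKEW are odd. The linear projection of $r$ on all the regressors is therefore a multiple of SKEW, and

$$
\mathrm{RII}^{\rm micro}=\frac{\operatorname{Cov}(r,\mathrm{SKEW})\;E|\mathrm{SKEW}|}{E\,\mathrm{SKEW}^2}.
$$

As $p\downarrow0$, the covariance tends to $n^{-1/2}$ by the identity in (2). Moreover $E|\mathrm{SKEW}|\to\sqrt n$, $E\,\mathrm{SKEW}^2\to n$ and $E\,\mathrm{VLTY}\to1$. The ratio of the index to $E\,\mathrm{VLTY}$ tends to $1/n$. $\square$

**Proof of Theorem 3.** Let $S_j=z_1+\dots+z_j$. By the martingale property, the covariance equals $\sum_jE(S_jz_j^3)$. For $0\le a<1$, put

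$$
p_a=\frac{1-4a}{2(1-a)},\qquad q_a=\frac{1+16a-8a^2}{8(1-a)^2}>0,\qquad\Gamma(a)=a+(1-a)q_a^2 .
$$

Comparing coefficients shows that, for a constant $k_a$,

$$
(s+x)x^3=a(s+x)^4-\Gamma(a)s^4+(1-a)(x^2+p_asx-q_as^2)^2+k_as^3x .
$$

Let $a_0=0$ and $a_{j+1}=\Gamma(a_j)$. Then

$$
a_1=\tfrac1{64},\quad a_2\approx0.0411,\quad a_3\approx0.0891,\quad a_4\approx0.2044,\quad a_5\approx0.685,\quad a_6>30 .
$$

For $n\le7$, apply the identity with $(s,x,a)=(S_{j-1},z_j,a_{n-j})$ for $j=2,\dots,n$. The last term has mean zero and the fourth powers telescope. The covariance therefore equals

$$
(1-a_{n-1})Ez_1^4+\sum_{j=2}^n(1-a_{n-j})\,E\big(z_j^2+p_{a_{n-j}}S_{j-1}z_j-q_{a_{n-j}}S_{j-1}^2\big)^2 .
$$

For $n\le6$ this is positive if $z_1$ is not almost surely zero. Otherwise, discard the initial zero days and apply the result to the shorter window.

For $n=7$, let $z_1$ be a fair sign. If $S_{j-1}\ne0$, the quadratic in $z_j$ inside the square has roots of opposite signs, and we give $z_j$ the mean-zero conditional law on these roots. If $S_{j-1}=0$, set $z_j=0$. Every square vanishes, and the covariance is $1-a_6<0$. Appending zero days covers $n>7$. $\square$

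**Proof of Proposition 2.** Scale invariance is immediate, so take $Q=1$. For $r\ne0$,

$$
\mathrm{SKEW}^\circ(z)-\mathrm{SKEW}(z)=\sum_dz_d\,\frac{\mathrm{SKEW}(z-re_d)-\mathrm{SKEW}(z)}{r}.
$$

For $|r|\ge1/2$ this is bounded because SKEW is bounded. For $|r|<1/2$ it is bounded because the gradient of SKEW is bounded outside the ball of radius $1/2$.

Finally, for every $z$,

$$
r\cdot\mathrm{SKEW}^\circ(z)=\sum_dz_d\,\mathrm{SKEW}(z-re_d).
$$

The vector $z-re_d$ does not depend on $z_d$, so each summand has mean zero under Assumption 1. $\square$
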